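# An Exact Approximation Threshold for Equilibria of Antagonistic Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an antagonistic prediction game, a learner chooses a linear model while an adversary perturbs the data to increase the learner's loss. Each player also pays a regularizer. Brückner and Scheffer propose a minimax algorithm for finding the pure Nash equilibrium of such a game when it exists and is unique. We determine how closely any efficient algorithm can approach this goal. We consider the hinge and logistic losses, squared Euclidean regularizers, box-shaped action spaces that contain the origin, and perturbed instances in the unit ball. Let $\lambda$ be the learner's regularization parameter, and let $k$ be the smaller of the number of features and the number of alterable instances. Every such game has a pair of pure actions whose regrets sum to at most $k/(8\lambda)$. For fixed $\lambda$, this bound can be attained in polynomial time up to any inverse-polynomial error. Unless NP = RP, no polynomial-time algorithm improves it by any constant factor, even if the game has exactly one equilibrium and the learner's equilibrium action is given.

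## 1 Introduction

A spam filter is applied to messages whose senders want it to fail. Brückner and Scheffer [1] model this conflict as a single-shot game in pure strategies. The learner picks a linear model, the adversary picks a perturbation of every instance, and each pays a loss plus a regularizer.

One of their two algorithms addresses *antagonistic* losses, where the adversary's loss is the negative of the learner's. The adversary's cost function is then not convex in general, and an equilibrium need not exist. Their Theorem 2 relates the game to a minimax problem for a joint cost function. They conclude that solving this problem, by their Algorithm 2, identifies the unique equilibrium whenever there is one.

The minimax problem does identify the learner's action. However, the adversary may have exponentially many best responses to that action, of which only one completes the equilibrium. We show that selecting it is intractable, and we quantify this exactly. In the setting of Section 2, the summed regret that can be guaranteed in polynomial time is $k/(8\lambda)$ for games that may have no equilibrium at all. Unless NP = RP, it is the same for games with a unique equilibrium. In the worst case, the promise of a unique equilibrium does not even improve the constant $1/8$.

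The cause is the adversary's regularizer, which distinguishes [1] from worst-case robust learning. If the adversary is restricted only by convex constraints on each instance, pure equilibria exist. This is an instance of the duality of Beck and Ben-Tal [3]; see also Balcan et al. [4]. Pinot et al. [5] show that penalizing the adversary can destroy pure equilibria under the zero-one loss. Later work on prediction games gives sufficient conditions for uniqueness when both losses are convex [2]. Hardness results are known for performatively stable points [6] and for unique mixed equilibria of bimatrix games [7]. These concern other classes of games and do not yield an approximation threshold for ours.

Our upper bound follows a known scheme: convexify, apply the Shapley–Folkman argument, and round. It goes back to Aubin and Ekeland [8], and Bonnans et al. [9] obtain bounds of the same order for general smooth aggregative problems. What we add is a property of best responses that gives the exact constant.

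Our main contribution is the lower bound. It rests on a result about Euclidean vector balancing: it is NP-hard to beat random signs by any constant factor, even when some signed sum is zero. Charikar et al. [10] prove hardness results for discrepancy that are tight up to a constant factor; we need the optimal constant. We borrow the encoding of Label Cover by nearly linear tables of block averages from the work of Arora et al. [11] on quadratic programs. We arrange it as a sum of squares that vanishes on satisfiable instances and whose matrix has columns of norm at most one.

Section 2 defines the games and the measure of approximation. Section 3 derives the algorithm. Section 4 proves the hardness of vector balancing, and Section 5 transfers it to prediction games. Section 6 concludes.

## 2 Modeling the Antagonistic Game

The sample consists of instances $x_1,\dots,x_n\in\mathbb R^m$. We multiply each instance and its perturbation by its label $\pm1$, so that labels no longer appear. The learner chooses $w\in W$. The adversary chooses $a=(a_1,\dots,a_n)\in A=A_1\times\dots\times A_n$. For $\lambda,\mu>0$, the costs are

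$$\theta_{+1}=\sum_{i=1}^n\ell\big(w^{\mathsf T}(x_i+a_i)\big)+\frac\lambda2\|w\|^2,\qquad \theta_{-1}=-\sum_{i=1}^n\ell\big(w^{\mathsf T}(x_i+a_i)\big)+\frac\mu2\|a\|^2. \tag{1}$$

Throughout, a *game* satisfies three assumptions.

1. The loss is the hinge loss $\ell(z)=\max\{0,1-z\}$ or the logistic loss $\ell(z)=\ln(1+e^{-z})$.
2. The sets $W$ and $A_i$ are products of compact intervals and contain the origin.
3. For all $i$ and all $a_i\in A_i$, we have $\|x_i+a_i\|\le1$.

The third assumption fixes the scale of the features. The experiments of [1] use the logistic loss, these regularizers, and box constraints on the perturbations.

Instance $i$ is *alterable* if $A_i\ne\{0\}$; in spam filtering, only spam messages are alterable. We write $k$ for the minimum of $m$ and the number of alterable instances. In computational statements, all data are rational. As in [1], equilibria are pure.

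The joint cost function of [1] is $\theta_0=\theta_{+1}-\frac\mu2\|a\|^2$. The learner's best responses minimize it, and the adversary's best responses maximize it. Define

$$\overline\theta(w)=\max_{a\in A}\theta_0(w,a),\qquad \underline\theta(a)=\min_{w\in W}\theta_0(w,a),\qquad V(w,a)=\overline\theta(w)-\underline\theta(a). \tag{2}$$

This is the Nikaido–Isoda value function used in [1]. It is the sum of the amounts that the two players can save by deviating unilaterally. Hence $V\ge0$, with equality exactly at equilibria.

Function $\overline\theta$ is strongly convex and has a unique minimizer $w^*$, the *minimax model*. If $(w,a)$ is an equilibrium, then $\overline\theta(w)=\underline\theta(a)\le\overline\theta(w^*)$. Thus the learner plays $w^*$ in every equilibrium.

We treat both losses through the identity

$$\ell(z)=\max_{p\in[0,1]}\ \chi(p)+p\,(c-z). \tag{3}$$

For the hinge loss, $c=1$ and $\chi=0$. For the logistic loss, $c=0$ and $\chi(p)=-p\ln p-(1-p)\ln(1-p)$. In both cases $\chi$ is concave, $\chi(p)=\chi(1-p)$, and

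$$0\le\chi(p)\le2\sqrt{p(1-p)}. \tag{4}$$

The upper bound follows from $\ln t\le(t-1)/\sqrt t$ for $t\ge1$.

## 3 Solution by Rounding

In this section, we derive an algorithm that makes no assumption about the existence of an equilibrium.

**Theorem 1.** *Every game has a pair of actions with $V(w,a)\le k/(8\lambda)$. A pair with $V(w,a)\le k/(8\lambda)+\varepsilon$ can be computed in time polynomial in the input length, $1/\lambda$, and $1/\varepsilon$.*

An *atom* of instance $i$ is a pair $(p,a_i)\in[0,1]\times A_i$. We associate with it a number and a vector,

$$f_i=\chi(p)+cp-\frac\mu2\|a_i\|^2,\qquad g_i=p\,(x_i+a_i).$$

By Equation 3,

$$\overline\theta(w)=\frac\lambda2\|w\|^2+\sum_{i=1}^n\ \max_{\text{atoms}}\ (f_i-w^{\mathsf T}g_i). \tag{5}$$

The vectors $g_i$ lie in the unit ball. The constant $1/8$ arises because those that tie in Equation 5 lie in a ball of half that radius.

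**Lemma 1.** *For every $i$ and $w\in\mathbb R^m$, the vectors $g_i$ of the atoms that maximize $f_i-w^{\mathsf T}g_i$ lie in a ball of radius $1/2$.*

*Proof.* For fixed $p$, the unique optimal perturbation $a_i(p)$ is the projection of $-pw/\mu$ onto $A_i$. It remains to maximize

$$\psi(p)=\chi(p)+p\,(c-w^{\mathsf T}x_i)+\gamma(p),\qquad \gamma(p)=\max_{a_i\in A_i}\Big(-p\,w^{\mathsf T}a_i-\frac\mu2\|a_i\|^2\Big).$$

Function $\gamma$ is convex. Since $A_i$ is a box that contains the origin,

$$\gamma'(p)=-w^{\mathsf T}a_i(p)=\sum_j\min\{pw_j^2/\mu,\ \nu_j\}$$

for constants $\nu_j\ge0$. Hence $\gamma'$ is concave.

For the hinge loss, $\psi$ is convex. Either its maximizers lie in $\{0,1\}$, or it is constant. In the latter case $\gamma'\equiv\gamma'(0)=0$, so $\gamma\equiv0$ and $a_i(p)\equiv0$. In both cases the vectors lie on the segment from $0$ to $x_i+a_i(1)$, whose length is at most one.

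For the logistic loss, all maximizers lie in $(0,1)$. Let $p_1<p_2$ be two of them, and consider the error of the trapezoid rule,

$$R(u)=\int_{p_1}^{p_2}u(p)\,dp-(p_2-p_1)\,\frac{u(p_1)+u(p_2)}2 .$$

We have $R(\psi')=0$, and $R(\gamma')\ge0$ by concavity. Therefore

$$0\ge R(\chi')=\frac12\int_{p_1}^{p_2}(p-p_1)(p_2-p)\Big(\frac1{(1-p)^2}-\frac1{p^2}\Big)dp .$$

By symmetry of the weight, we may replace $1/p^2$ by $1/(p_1+p_2-p)^2$ in the integral. The integrand would then be positive if $p_1+p_2>1$. Consequently, $p_1+p_2\le1$.

Let $\hat p$ be the largest maximizer. If $\hat p\le1/2$, take the ball centered at the origin. Otherwise, all other maximizers have $\|g_i\|\le1-\hat p$, and we take the ball centered at $(\hat p-\frac12)(x_i+a_i(\hat p))$. $\square$

**Lemma 2.** *Let $(\bar f_i,\bar g_i)$ be a convex combination of the pairs $(f_i,g_i)$ of instance $i$, and let $w\in\mathbb R^m$. Then some atom satisfies*

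$$(f_i-\bar f_i)-w^{\mathsf T}(g_i-\bar g_i)-\frac1{2\lambda}\|g_i-\bar g_i\|^2\ \ge\ -\frac1{8\lambda}. \tag{6}$$

*Proof.* Let $K$ be the compact convex hull of the pairs, and define the concave function $F(g)=\max\{f:(f,g)\in K\}$. Suppose first that $\bar g_i$ lies in the relative interior of the domain of $F$. Then $F$ has a supergradient $\tilde w$ at $\bar g_i$, so $(F(\bar g_i),\bar g_i)$ maximizes $f-\tilde w^{\mathsf T}g$ over $K$.

This point is therefore the mean of a distribution on atoms that maximize $f_i-\tilde w^{\mathsf T}g_i$. Under this distribution, $\mathbb Ef_i\ge\bar f_i$ and $\mathbb Eg_i=\bar g_i$. Lemma 1 gives $\mathbb E\|g_i-\bar g_i\|^2\le1/4$. Inequality 6 thus holds in expectation, and hence for some atom.

The points just considered are dense in $K$. The maximum over atoms of the left-hand side of Inequality 6 is continuous in $(\bar f_i,\bar g_i)$, so the claim extends to all of $K$. $\square$

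Let $\pi=(\pi_1,\dots,\pi_n)$ be finitely supported distributions on atoms, with means $(\bar f_i,\bar g_i)$. Define

$$D(\pi)=\min_{w\in W}\ \frac\lambda2\|w\|^2+\sum_{i=1}^n(\bar f_i-w^{\mathsf T}\bar g_i). \tag{7}$$

The minimizer $w(\pi)$ is the projection of $\sum_i\bar g_i/\lambda$ onto $W$. Algorithm 1 maximizes $D$ by conditional gradient steps and then rounds the result.

---

**Algorithm 1** Approximate Equilibrium of an Antagonistic Game

**Require:** A game and an accuracy $\varepsilon>0$.

1. Let each $\pi_i$ be the point mass at $(0,0)$, and set $t:=\min\{1,\lambda\varepsilon/(4n^2)\}$.
2. While $\overline\theta(w(\pi))-D(\pi)>\varepsilon$: find the maximizing atoms in Equation 5 at $w(\pi)$, and mix them into the $\pi_i$ with weight $t$.
3. Set $\hat w:=w(\pi)$.
4. Reweight the atoms in use so as to maximize $\sum_i\bar f_i$ while keeping $\sum_i\bar g_i$ fixed. Choose an optimal vertex of this linear program.
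5. For each unalterable instance, replace $\pi_i$ by the point mass at $(\mathbb E_{\pi_i}p,\,0)$.
6. One at a time, replace each $\pi_i$ that is not a point mass by an atom that maximizes the left-hand side of Inequality 6 at the current $w(\pi)$.
7. Return $\hat w$ and the perturbations $a_i$ of the final atoms.

---

*Proof of Theorem 1.* As a function of $\sum_i\bar g_i$, the quantity $D$ has gradient $-w(\pi)$, which is $1/\lambda$-Lipschitz. If a change of $\pi$ alters the two sums of means by $\Delta f$ and $\Delta g$, then $D$ therefore increases by at least

$$\Delta f-w(\pi)^{\mathsf T}\Delta g-\frac1{2\lambda}\|\Delta g\|^2. \tag{8}$$

In step 2, the first two terms add up to $t\,(\overline\theta(w(\pi))-D(\pi))$, and $\|\Delta g\|\le2nt$. Each iteration thus gains at least $t\varepsilon-2n^2t^2/\lambda\ge t\varepsilon/2$. Initially $D=0$, and always $D\le\overline\theta(0)\le n$. The loop ends after at most $2n/(t\varepsilon)$ iterations, with $D\ge\overline\theta(\hat w)-\varepsilon$.

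The linear program in step 4 has $n+m$ equality constraints, so a vertex has at most $n+m$ nonzero weights. Hence at most $m$ of the $\pi_i$ are not point masses. Step 4 does not decrease $D$. Neither does step 5, because $\chi$ is concave.

At most $k$ distributions remain for step 6. By Lemma 2 and Expression 8, each costs at most $1/(8\lambda)$. For point masses, Equation 3 gives $D\le\underline\theta(a)$. It follows that $V(\hat w,a)\le k/(8\lambda)+\varepsilon$.

Compactness yields the existence statement as $\varepsilon\to0$. The appendix describes the implementation in finite precision. $\square$

If $\mu$ were zero, every $\pi_i$ could be merged into the single atom $(\mathbb Ep,\ \mathbb E[pa_i]/\mathbb Ep)$, with $0/0=0$, without decreasing $D$. The rounding loss is thus due to the adversary's regularizer.

## 4 Lower Bound for Vector Balancing

For vectors $b_1,\dots,b_d$ of norm at most one, uniformly random signs $\sigma_i$ give $\mathbb E\|\sum_i\sigma_ib_i\|^2\le d$. We show that this cannot be improved efficiently, even when a signed sum of zero exists. Since the adversary's actions are continuous, we need a version that covers fractional signs. With $(z)_+=\max\{0,z\}$, define

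$$\Lambda(b_1,\dots,b_d)=\min_{s\in[-2,2]^d}\ \Big\|\sum_is_ib_i\Big\|^2+\sum_i(1-s_i^2)_+ . \tag{9}$$

Every signed sum has squared norm at least $\Lambda$.

**Theorem 2.** *Fix $\eta\in(0,1)$. Given $d\ge1/\eta$ and vectors $b_1,\dots,b_d\in\mathbb Q^d$ of norm at most one, it is NP-hard to distinguish the following cases.*

- *Yes: $\sum_i\sigma_ib_i=0$ for some $\sigma\in\{\pm1\}^d$.*
- *No: $\Lambda(b_1,\dots,b_d)\ge(1-\eta)d$.*

*Proof.* An instance of Label Cover consists of a bipartite graph $(\mathcal U,\mathcal V,E)$ without isolated vertices and of maps $\phi_e:[L]\to[L]$ for $e\in E$. A labeling $l$ of the vertices satisfies the edge $e=(u,v)$ if $\phi_e(l(v))=l(u)$. By the PCP theorem and parallel repetition [12, 13], for every $\eta>0$ there is a constant $L$ for which the following is NP-hard: distinguish instances in which some labeling satisfies all edges from instances in which none satisfies more than a fraction $\eta$. We take $\eta$ small and rational, and prove the theorem with $13\eta$ in place of $\eta$.

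*Construction.* Let $Q=\{\pm1\}^L$, and let $T\ge1/\eta$ be an integer constant chosen below. For each vertex and each $y\in Q$, create a block of variables. The block has $T^3\deg(u)$ variables for $u\in\mathcal U$, and $T^2\deg(v)$ variables for $v\in\mathcal V$. The $\mathcal U$-blocks contain $N=2^LT^3|E|$ variables, and there are $d=(1+1/T)N$ variables in total.

For an assignment $s\in\mathbb R^d$, let $F_u(y)$ and $F_v(y)$ be the block averages. With $y$ uniform on $Q$, let

$$\alpha_u=\mathbb E_y[F_u(y)\,y],\qquad \alpha_v=\mathbb E_y[F_v(y)\,y].$$

Put $K=25/\eta$ and $\kappa=\lceil(K2^LT^3)^{1/2}\rceil$. We define a matrix $M$ by listing the coordinates of $Ms$:

- $s_i-F_u(y)$, for each $u\in\mathcal U$, each $y$, and each variable $i$ in the block of $(u,y)$;
- $\kappa\,(F_v(y)-\alpha_v^{\mathsf T}y)$, for each edge $e=(u,v)$ and each $y$;
- $\kappa\,(F_u(y)-F_v(y\circ\phi_e))$, for each edge $e=(u,v)$ and each $y$.

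Here $(y\circ\phi_e)_j=y_{\phi_e(j)}$. There are $(1+2/T^3)N\le d$ rows. We add zero rows to make $M$ square.

*Column norms.* The first group of rows is an orthogonal projection of the $\mathcal U$-variables. It contributes at most one to the squared norm of a column. The other rows contribute at most $\kappa^2/T^6$ for a $\mathcal U$-variable.

For a $\mathcal V$-variable, note that $F_v\mapsto F_v-\alpha_v^{\mathsf T}y$ is an orthogonal projection. Moreover, an entry of $F_v$ occurs in at most $2^L$ rows of the third group per edge. The squared norm of the column is therefore at most

$$\deg(v)\,\frac{(1+2^L)\kappa^2}{(T^2\deg v)^2}\le\frac{(1+2^L)\kappa^2}{T^4}.$$

Since $\kappa^2=O(T^3)$, a sufficiently large constant $T$ makes all column norms at most $1+\eta$. Let $b_1,\dots,b_d$ be the columns of $M/(1+\eta)$.

*Yes case.* Let $l$ satisfy all edges. In the block of a vertex with label $j$ and a point $y$, set every variable to $y_j$. Every coordinate of $Ms$ is then zero.

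*No case.* Fix $s\in[-2,2]^d$. For an edge $e=(u,v)$, let $\tau_e$ be the largest of the numbers $|F_v(y)-\alpha_v^{\mathsf T}y|$ and $|F_u(y)-F_v(y\circ\phi_e)|$ over $y\in Q$.

Let $e$ be a uniformly random edge. The first group of rows contributes to $\|Ms\|^2$ the sum of $s_i^2$ over the $\mathcal U$-variables, minus $N\,\mathbb E_e\mathbb E_yF_u(y)^2$. The other groups contribute at least $KN\,\mathbb E_e\tau_e^2$. As $s_i^2+(1-s_i^2)_+\ge1$, we obtain

$$\|Ms\|^2+\sum_i(1-s_i^2)_+\ \ge\ N\,\mathbb E_e\big[1-\mathbb E_yF_u(y)^2+K\tau_e^2\big]. \tag{10}$$

Label each $u$ with an index $l(u)$ that maximizes $|\alpha_u(\cdot)|$. Label each $v$ with $j$ with probability $|\alpha_v(j)|/\|\alpha_v\|_1$, or arbitrarily if $\alpha_v=0$. Let $P_e$ be the probability that $e$ is satisfied, so that $\mathbb E_eP_e\le\eta$. We claim that

$$\mathbb E_yF_u(y)^2\le9P_e+10\tau_e. \tag{11}$$

If $\tau_e>1$, this holds because $|F_u|\le2$. Otherwise, $\|\alpha_v\|_1=\max_y\alpha_v^{\mathsf T}y\le3$. Define $\beta(j')=\sum_{j:\phi_e(j)=j'}\alpha_v(j)$. Then $\|\beta\|_1\le3$ and $|\beta(l(u))|\le3P_e$.

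Since $\beta^{\mathsf T}y=\alpha_v^{\mathsf T}(y\circ\phi_e)$, we have $|F_u(y)-\beta^{\mathsf T}y|\le2\tau_e$ for all $y$. This implies $\|\alpha_u-\beta\|_\infty\le2\tau_e$. Hence

$$\mathbb E_yF_u(y)^2\le\alpha_u^{\mathsf T}\beta+4\tau_e\le3|\alpha_u(l(u))|+4\tau_e\le3|\beta(l(u))|+10\tau_e,$$

which proves Inequality 11.

Finally, $10\tau_e\le K\tau_e^2+25/K=K\tau_e^2+\eta$. The right-hand side of Inequality 10 is thus at least $(1-10\eta)N$. It follows that $\Lambda\ge(1-10\eta)(1+\eta)^{-3}d\ge(1-13\eta)d$. $\square$

## 5 Lower Bound for Prediction Games

We now show that Theorem 1 is optimal, both as an existence statement and as an algorithm.

**Theorem 3.** *Fix the hinge or the logistic loss, a rational $\lambda>0$, and $\delta\in(0,1)$. The following statements hold already for games in which $n=O(k)$ and the adversary can alter only one feature.*

*(a) There are games with arbitrarily large $k$ in which $\min V\ge(1-\delta)k/(8\lambda)$.*

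*(b) It is NP-hard to distinguish games that have an equilibrium from games in which $\min V\ge(1-\delta)k/(8\lambda)$.*

*(c) Unless NP = RP, no polynomial-time algorithm finds a pair with $V(w,a)\le(1-\delta)k/(8\lambda)$, with probability at least $1/2$, in every game that has exactly one equilibrium. This remains true if the algorithm is given $w^*$.*

In the construction, the adversary is indifferent between a weak and a strong attack on each message. This choice acts as a sign, and the learner has no reason to deviate precisely when the signed messages cancel.

Let $b_1,\dots,b_d\in\mathbb Q^{m-1}$ have norm at most one, and let $\eta\in(0,1)$ be rational. Choose an integer $h\ge\max\{3,\,1/\lambda,\,48\lambda/\eta\}$, and set

$$B=\frac{4h}\eta,\qquad\mu=\frac{B^2}{2h},\qquad n_0=\lceil6B(\lambda B+3d)\rceil,\qquad\tilde b_i=(1-\eta)b_i .$$

The sample consists of

- the alterable instances $\big(\frac{c+h}B,\ \tilde b_i\big)$ for $i=1,\dots,d$;
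- the unalterable instances $\big(\frac{c+h}B,\ -\frac12\tilde b_i\big)$ and $\big(\frac{c-h}B,\ -\frac12\tilde b_i\big)$ for $i=1,\dots,d$;
- $n_0$ copies of the unalterable instance $\big(\frac1{2B},\ 0\big)$.

Only the first feature can be altered, so we treat $a_i$ as a scalar. The constraints are $|a_1|\le h/B$, and $|a_i|\le2h/B$ for $i\ge2$. The learner chooses

$$w=(w_0,w')\in[-B,B]\times[-d/\lambda,\,d/\lambda]^{m-1}.$$

After any perturbation, the first feature of every instance has absolute value at most $\eta$. Hence all perturbed instances lie in the unit ball.

**Lemma 3.** *This game has the following properties.*

*(i) If some signed sum of the $b_i$ is zero, then $w^*=(B,0)$, and the equilibria correspond bijectively to the $\sigma\in\{\pm1\}^d$ with $\sigma_1=-1$ and $\sum_i\sigma_ib_i=0$.*

*(ii) Every pair of actions satisfies $8\lambda V\ge(1-\eta)^2\Lambda(b_1,\dots,b_d)-\eta d-1$.*

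*Proof.* Both losses have slope at most $-1/3$ on $(-\infty,1/2]$. The last $n_0$ instances therefore contribute slope at most $-(\lambda B+3d)$ in $w_0$. The regularizer and the other instances contribute at most $\lambda B+3\eta d$. Thus $\theta_0$ is strictly decreasing in $w_0$, and it suffices to consider $w_0=B$.

Apply Equation 3 to the three instances with index $i$, using the variables $p_i$, $q_i$, and $1-r_i$ in the order listed. Write

$$s_i=2p_i-1-q_i+r_i\in[-2,2],\qquad\xi_i=p_i(1-p_i)+q_i+r_i,$$

and $C=\frac\lambda2B^2+n_0\ell(\frac12)+dh$. Completing the square in $a_i$ gives

$$\theta_0=C+\frac\lambda2\|w'\|^2+\max_{p,q,r\in[0,1]^d}\sum_{i=1}^d\Big[\chi(p_i)+\chi(q_i)+\chi(r_i)-h\xi_i-\frac\mu2\Big(a_i+\frac{2hp_i}B\Big)^2-\frac{s_i}2\,w'^{\mathsf T}\tilde b_i\Big]. \tag{12}$$

*(i)* The function $\zeta(p)=\chi(p)-hp(1-p)$ is symmetric about $1/2$. It has exactly two maximizers $\frac12\pm\rho$, with $\rho>0$. For the hinge loss, $\rho=1/2$. For the logistic loss, this follows because $\zeta'(\frac12)=0$, $\zeta''(\frac12)=2h-4>0$, and $\zeta'$ is strictly concave on $[\frac12,1)$ with limit $-\infty$.

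By Equation 12, the adversary's best responses to $(B,0)$ are exactly

$$a_i=-\frac{2h}B\Big(\frac12+\sigma_i\rho\Big),\qquad\sigma\in\{\pm1\}^d,\quad\sigma_1=-1. \tag{13}$$

The smaller interval for $a_1$ excludes $\sigma_1=+1$.

At such an action and $w'=0$, the maximizer in Equation 12 is unique. It has $p_i=\frac12+\sigma_i\rho$ and $q_i=r_i$. By Danskin's theorem [14], $\theta_0$ is differentiable in $w'$ at this point, with gradient $-\rho\sum_i\sigma_i\tilde b_i$. By convexity, $(B,0)$ is a best response of the learner if and only if $\sum_i\sigma_ib_i=0$.

If some signed sum is zero, then one with $\sigma_1=-1$ is, and we obtain an equilibrium. Hence $w^*=(B,0)$. All equilibria share this action of the learner, which proves the bijection.

*(ii)* We first bound $\overline\theta$. Given $w'$, choose $q=r=0$, $p_i\in\{0,1\}$, and $a_i=-2hp_i/B$. Take $p_1=0$, and for $i\ge2$ choose $p_i$ such that $s_i\,w'^{\mathsf T}\tilde b_i\le0$. Equation 12 gives

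$$\overline\theta(w)\ge C+\frac\lambda2\|w'\|^2+\frac12w'^{\mathsf T}\tilde b_1\ge C-\frac1{8\lambda}. \tag{14}$$

Next, we bound $\underline\theta$. For fixed $a$, the expression in Equation 12 is convex in $w'$. It is concave in $(p,q,r)$, because the terms in $p_i^2$ cancel. We may therefore exchange the minimum over $w'$ and the maximum. The minimizer $w'=\frac1{2\lambda}\sum_is_i\tilde b_i$ is feasible. Dropping the squares that involve $a_i$ yields

$$\underline\theta(a)\le C+\max_{p,q,r}\Big\{\sum_i\big[\chi(p_i)+\chi(q_i)+\chi(r_i)-h\xi_i\big]-\frac1{8\lambda}\Big\|\sum_is_i\tilde b_i\Big\|^2\Big\}.$$

Inequality 4 and the Cauchy–Schwarz inequality give

$$\chi(p_i)+\chi(q_i)+\chi(r_i)\le2\sqrt{3\xi_i}\le\frac h2\,\xi_i+\frac6h .$$

In addition, $1-s_i^2\le4p_i(1-p_i)+2(q_i+r_i)\le4\xi_i$. By the choice of $h$, each square bracket is therefore at most $\big(\eta-(1-s_i^2)_+\big)/(8\lambda)$. Consequently,

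$$\underline\theta(a)\le C-\frac{(1-\eta)^2\Lambda-\eta d}{8\lambda}. \tag{15}$$

Inequalities 14 and 15 prove the claim. $\square$

*Proof of Theorem 3.* Choose a rational $\eta\le\delta/14$. In all games below, $m>d\ge1/\eta$. Hence $k=d$ and $n=3d+n_0=O(k)$.

*(a)* Let the $b_i$ be the standard basis of $\mathbb R^d$. Then $\Lambda\ge d$, and Lemma 3(ii) gives $8\lambda V\ge(1-4\eta)d$.

*(b)* Use the vectors of Theorem 2. In the yes case, Lemma 3(i) provides an equilibrium. In the no case, Lemma 3(ii) gives $8\lambda V\ge(1-5\eta)d$.

*(c)* We isolate one solution, following the approach of Valiant and Vazirani [15]. The isolation lemma [16] states that if each element of a set of size at most $d$ receives an independent uniform weight in $\{1,\dots,2d\}$, then any nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.

Take the vectors of Theorem 2 and draw such weights $\omega_2,\dots,\omega_d$. For each integer $\omega_1\in[-2d^2,2d^2]$, construct the game for the vectors

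$$b_i'=\Big((1-\eta)b_i,\ \frac{\eta\,\omega_i}{2d^2}\Big),$$

which have norm at most one.

In the no case, $\Lambda(b'_1,\dots,b'_d)\ge(1-\eta)^3d$. By Lemma 3(ii), all these games satisfy $8\lambda V\ge(1-7\eta)d\ge(1-\delta/2)k$.

In the yes case, consider the $\sigma$ with $\sigma_1=-1$ and $\sum_i\sigma_ib_i=0$. With probability at least $1/2$, exactly one of them minimizes $\sum_{i\ge2}\omega_i\sigma_i$. When $\omega_1$ equals this minimum, that $\sigma$ is the only one with $\sigma_1=-1$ and $\sum_i\sigma_ib_i'=0$. By Lemma 3(i), the corresponding game has exactly one equilibrium.

Run the supposed algorithm on each game, supply $(B,0)$ as the minimax model, and stop it at its time bound. Evaluate $V$ at every feasible output to within less than $\delta k/(32\lambda)$, as described in the appendix. Accept if some estimate is below $(1-3\delta/4)k/(8\lambda)$. This procedure never accepts in the no case, and it accepts with probability at least $1/4$ in the yes case. Hence NP = RP. $\square$

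The construction also shows where the argument of [1] needs to be corrected. The last step of the proof of their Theorem 2 asserts that best responses to an equilibrium again form an equilibrium. Take $d=2$ and the scalars $b_1=b_2=1$. The only equilibrium has $\sigma=(-1,+1)$. By Equation 13, $\sigma=(-1,-1)$ is also a best response to $w^*$, so it solves the minimax problem without being an equilibrium. Their conclusion about the learner's action is unaffected.

A further consequence concerns data poisoning. Maximizing $\underline\theta(a)$ means perturbing the sample so as to maximize the learner's optimal training cost, less the price of the perturbation. Since $\max\underline\theta\le\overline\theta(\hat w)$, Algorithm 1 solves this problem within additive error $k/(8\lambda)+\varepsilon$. Conversely, steps 1–3 approximate $\min\overline\theta$ to any fixed accuracy, and $\min V=\min\overline\theta-\max\underline\theta$. By Theorem 3(b), applied with $\delta/2$, finding an attack within additive error $(1-\delta)k/(8\lambda)$ is therefore NP-hard.

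## 6 Conclusion

We studied pure equilibria of antagonistic prediction games with the hinge or logistic loss, squared Euclidean regularizers, box constraints, and perturbed instances in the unit ball. The learner's equilibrium action is the solution of a convex problem. The adversary's equilibrium action can encode a vector balancing problem. For fixed $\lambda$, a summed regret of $k/(8\lambda)$ can always be approached in polynomial time. Unless NP = RP, no smaller constant can be guaranteed, even for games with a unique equilibrium.

Our hard instances have real-valued features of both signs, and one bound on the learner's weights is active. We have not determined the threshold for binary word vectors with the multiplicative constraints used in the experiments of [1].

## Appendix

**Implementation in finite precision.** Steps 2 and 6 of Algorithm 1 maximize a function of the form

$$f_i-w^{\mathsf T}g_i-\nu\|g_i-\bar g_i\|^2,\qquad\nu\in\Big\{0,\frac1{2\lambda}\Big\},$$

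over atoms. For fixed $p$, this is a separable, strictly concave quadratic function of $a_i$. Its maximizer on the box is found by clipping.

For fixed $a_i$, changing $p$ by $\Delta\in[0,1]$ changes the function by at most

$$2\sqrt\Delta+(1+\|w\|+2/\lambda)\Delta .$$

Here we use Inequality 4 and the bound $|\chi(p+\Delta)-\chi(p)|\le\chi(\Delta)$, which follows from concavity and symmetry. Since $0\in W$, we have $\|w(\pi)\|\le n/\lambda$. A grid of polynomial size for $p$ therefore finds an atom that is optimal within $\varepsilon/(20n)$.

We truncate the coordinates of $a_i$ toward zero, to a fixed polynomial number of bits. The atom remains feasible and is optimal within $\varepsilon/(10n)$. The mixture weights are products of polynomially many factors $t$ and $1-t$. Thus all numbers have polynomial length, and the linear program in step 4 can be solved in polynomial time.

Evaluate the stopping test within $\varepsilon/10$, and all values of $\chi$ within $\varepsilon/(100n)$. Each iteration of step 2 then still gains at least $t\varepsilon/4$, and the output satisfies $V\le k/(8\lambda)+2\varepsilon$. Running the algorithm with $\varepsilon/2$ gives Theorem 1.

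**Evaluating the value function.** In the games of Section 5, the box $W$ has polynomial diameter. The same grid search therefore evaluates $\overline\theta(w)$ for any $w\in W$. Evaluating $\underline\theta(a)$ amounts to minimizing a convex function with a polynomial Lipschitz constant over $W$. Both take polynomial time for any fixed accuracy.
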